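# Stochastic Optimal Growth with an Unknown Technology

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-sector optimal growth when a Bayesian planner must learn the production function from output. Utility is bounded, the shocks have a known smooth positive density, and the technology is known up to a factor whose logarithm is bounded with bounded derivative. The prior on this factor may be nonparametric, and need only contain the truth in its support. When marginal productivity is infinite at zero, a concave technology is learned completely and income converges to the rational expectations steady state, at every discount factor. Under the same condition, every twice continuously differentiable nonconcave technology generates path dependence for some preferences and prior. When marginal productivity at zero is finite and marginal utility is regularly varying there with index in $(-1,0)$, we find the threshold between survival and collapse. It does not depend on the prior.

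*Journal of Economic Literature Classifications:* C61, D83, O41

*Key words:* Optimal growth, Bayesian learning, nonconvexities, path dependence

## 1 Introduction

In the growth model of Brock and Mirman (1972) the planner knows the production function. The usual defense of this assumption is that agents in a stationary environment eventually learn what they need to know (Lucas, 1986). The defense is not obviously valid. Output is observed only at the capital stocks actually chosen, and those choices depend on beliefs. A mistaken belief might never be tested, or might ruin the economy before it is corrected.

For a known technology, Nishimura, Rudnicki and Stachurski (2006, henceforth NRS) proved a dichotomy. With smooth shocks of full support, the economy is either globally stable or collapses from every initial condition, so nonconvexities cause no path dependence. The optimal policy may jump, but the jumps leave the Ramsey–Euler equation intact.

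We ask which of these conclusions hold when the technology must be learned by a planner who experiments optimally. Under the assumptions of Section 2 there are three answers.

First, ignorance does not move the boundary between survival and collapse. Under an Inada condition on production the economy always survives. With finite productivity at zero and regularly varying marginal utility, the boundary is given by a formula in which the prior does not appear (Proposition 4.1).

Second, the long run behavior of a surviving economy is a mixture of steady states of *self-confirming policies* (Proposition 4.2). These are defined without reference to beliefs. They solve the true Ramsey–Euler equation, and can be suboptimal only by jumping over a profitable range of investment. Conversely, each such policy with finitely many costly jumps is followed forever under some prior (Proposition 4.4).

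Third, consider twice continuously differentiable technologies satisfying the Inada condition. Learning leads to rational expectations for all preferences and priors *if and only if the true production function is concave*. Otherwise some preferences and prior produce two distinct long run outcomes, each with positive probability (Corollary 4.1). For the positive result the planner need not believe in concavity, and the prior may give the concave technologies probability zero.

The mechanism is as follows. Shocks carry income through all levels, so the planner learns the production function on the range of the limiting policy. That range has no isolated points, so marginal products are learned on it too. Errors can persist only inside the jumps, and concavity of the truth excludes jumps.

Incomplete learning under discounting goes back to Rothschild (1974), McLennan (1984) and Easley and Kiefer (1988); see also Kaji, Kandori and Yamamoto (2026). Aghion et al. (1991) obtained adequate learning for analytic, and for smooth quasiconcave, payoffs observed without noise. In those models beliefs are the only state variable. That exogenous variation can replace experimentation is known for parametric contextual bandits (Bastani, Bayati and Khosravi, 2021).

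Learning in growth models has been studied for particular specifications by Freixas (1981), Bertocchi and Spagat (1998), and Koulovatianos, Mirman and Santugini (2009). Esponda and Pouzo (2021) characterize steady states of Bayesian learning in finite Markov decision problems, and Anderson et al. (2023) treat infinite spaces. Esponda and Pouzo obtain optimality in correctly specified models under strong identification, which requires data on the equilibrium path to determine transitions off it. We make no identification assumption, nor do we assume that behavior settles down.

Our results have limits. Utility is bounded and the shock distribution is known. The order of magnitude of output near zero is also known, which excludes a Cobb–Douglas technology with unknown exponent. We do not decide what happens exactly at the survival threshold.

The model is set out in Section 2. Section 3 treats the planner's problem and Section 4 the long run. Proofs are collected in Section 5 and the appendix.

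## 2 Outline of the Model

Income $y_t$ is divided between consumption $c_t$ and investment $k_t\in[0,y_t]$. Given $y_0>0$, it evolves according to

$$y_{t+1}=f(k_t)\varepsilon_t. \tag{1}$$

The planner maximizes the expectation of $\sum_t\varrho^t u(c_t)$, where $\varrho\in(0,1)$.

**Assumption 2.1** *The function $u$ is bounded, continuous, strictly increasing and strictly concave on $\mathbb R_+$, and $C^1$ on $(0,\infty)$. Also $u(0)=0$ and $u'(0+)=\infty$.*

**Assumption 2.2** *The shocks are i.i.d. with $\mathbb E\varepsilon=1$. The variable $\xi:=\ln\varepsilon$ is integrable and has a strictly positive $C^1$ density $g$, with*

$$\int(1+e^x)|g'(x)|\,dx<\infty,\qquad \mathbb E\sup_{|a|\le r}|\ln g(\xi+a)-\ln g(\xi)|<\infty\quad\forall r>0.$$

Lognormal and gamma shocks qualify. The planner knows $g$ and observes income, but does not observe the shocks. The technologies considered possible are

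$$f_\theta(k):=h(k)e^{\theta(k)},\qquad\theta\in\Theta .$$

**Assumption 2.3** *The function $h$ is continuous, concave and strictly increasing on $\mathbb R_+$, and $C^1$ on $(0,\infty)$, with $h(0)=0$ and $h'(\infty)=0$. The set $\Theta$ is closed in $C(\mathbb R_+)$ under locally uniform convergence, and consists of $C^1$ functions with $|\theta|,|\theta'|\le B$ for a constant $B>0$. The true technology is $f=f_{\theta^*}$, where $\theta^*$ lies in the support of the prior $\mu_0$, and $f'>0$ on $(0,\infty)$.*

For example, take $h(k)=k^\alpha$ with $\alpha\in(0,1)$, and let $\Theta$ contain every $\theta$ for which $|\theta|$, $|\theta'|$ and the Lipschitz constant of $\theta'$ are at most $B$. This class includes technologies with many regions of increasing returns. We write $A:=\lim_{k\to0}f(k)/k\in(0,\infty]$. The Inada condition is $A=\infty$.

By the Arzelà–Ascoli Theorem $\Theta$ is compact. So is the set $\mathscr M$ of probabilities on $\Theta$, with the weak topology. Let $\delta^*$ be the point mass at $\theta^*$.

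Observing $y_{t+1}$ amounts to observing $z_t:=\ln(y_{t+1}/h(k_t))=\theta^*(k_t)+\xi_t$. The predictive density and the posterior are

$$q(z|k,\mu):=\int g(z-\theta(k))\,\mu(d\theta),\qquad \mu^{k,z}(d\theta):=\frac{g(z-\theta(k))\,\mu(d\theta)}{q(z|k,\mu)} .$$

Both are jointly continuous, and beliefs follow $\mu_{t+1}=\mu_t^{k_t,z_t}$.

Assumptions 2.1–2.3 are in force throughout. Unless stated otherwise, probabilities are computed under the *true* technology, and $\mathbb E_t$ conditions on the history up to $y_t$. We put

$$M:=\frac{\sup u}{1-\varrho},\qquad C_1:=M\|g'\|_1,\qquad C_0:=BC_1 .$$

The letter $C$ denotes a constant that may change from line to line.

## 3 Optimization

A plan $\sigma$ specifies each $k_t$ as a Borel function of the income history. Let $J(y,\sigma,\theta)$ be its expected payoff from income $y$ under $f_\theta$, and let

$$V(y,\mu):=\sup_\sigma\int J(y,\sigma,\theta)\,\mu(d\theta). \tag{2}$$

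By standard Bayesian dynamic programming (Rieder, 1975; Easley and Kiefer, 1988), $V$ is the unique bounded continuous solution of

$$V(y,\mu)=\max_{0\le k\le y}\{u(y-k)+W(k,\mu)\},\qquad W(k,\mu):=\varrho\int V(h(k)e^z,\mu^{k,z})\,q(z|k,\mu)\,dz. \tag{3}$$

The correspondence $\Sigma(y,\mu)$ of maximizers has a closed graph. A plan is called optimal if $k_t\in\Sigma(y_t,\mu_t)$ after every history.

**Lemma 3.1** *If $0<y<y'$, then $\Sigma(y,\mu)\subset(0,y)$ and $\max\Sigma(y,\mu)\le\min\Sigma(y',\mu)$. There is a constant $C$ such that $u'(y-k)\le C(1+1/y)$ for all $y>0$, $\mu\in\mathscr M$ and $k\in\Sigma(y,\mu)$.*

It follows that $\pi_\mu(y):=\max\Sigma(y,\mu)$ is nondecreasing and right continuous, and is the only maximizer outside a countable set of incomes. The optimal policy of an informed planner is $\pi^*:=\pi_{\delta^*}$.

### 3.1 The Euler equation under learning

Investment affects information as well as output, so the usual Euler equation acquires an extra term. That term is uniformly bounded.

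**Proposition 3.1** *Let $y>0$ and $k\in\Sigma(y,\mu)$. Let $c(z)$ be a measurable choice of optimal consumption at the state $(h(k)e^z,\mu^{k,z})$. Then*

$$\big|u'(y-k)-\varrho h'(k)I\big|\le C_0,\qquad I:=\int e^z u'(c(z))\,q(z|k,\mu)\,dz. \tag{4}$$

Marginal utility is unbounded near zero. A very poor economy is therefore governed by the return to capital, and the marginal value of experimentation is negligible in comparison.

### 3.2 Self-confirming policies

For a Borel policy $\pi$ with $0\le\pi(y)\le y$, let $v_\pi(y)$ be its payoff under the true technology. Put

$$w_\pi(x):=\mathbb E v_\pi(x\varepsilon),\qquad F_\pi(k):=\varrho\, w_\pi(f(k)).$$

By Lemma 5.1 of NRS, if $\phi$ is bounded, nonnegative and measurable, then $r\mapsto\int \phi(x+r)g(x)dx$ is $C^1$ with derivative $-\int \phi(x+r)g'(x)dx$. Hence $w_\pi$ is $C^1$ on $(0,\infty)$, and

$$|x\,w_\pi'(x)|\le C_1. \tag{5}$$

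**Definition 3.1** *A strictly increasing, right continuous policy $\pi$ is self-confirming if for every $y>0$ we have $0<\pi(y)<y$ and*

*(a) $u(y-k)+F_\pi(k)\le v_\pi(y)$ for every $k\le y$ in the range of $\pi$;*

*(b) $u'(y-\pi(y))=F_\pi'(\pi(y))$.*

*If $\pi$ jumps at $\bar y$, the open interval $(\pi(\bar y-),\pi(\bar y))$ is called a gap. The gap is costly if it contains a $k$ with $u(\bar y-k)+F_\pi(k)>v_\pi(\bar y)$.*

The name is borrowed from Fudenberg and Levine (1993), but the definition involves only true primitives. To link it with beliefs, call $\nu\in\mathscr M$ *confirmed* if

$$\nu\{\theta:\theta(\pi_\nu(y))=\theta^*(\pi_\nu(y))\}=1\quad\text{for Lebesgue almost every }y.$$

**Lemma 3.2** *If $\nu$ is confirmed, then $\pi_\nu$ is self-confirming and $V(\cdot,\nu)=v_{\pi_\nu}$. Every $\theta$ in the support of $\nu$ equals $\theta^*$ on the range of $\pi_\nu$.*

In particular $\pi^*$ is self-confirming.

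**Proposition 3.2** *Let $\pi$ be self-confirming, and let $c(y):=y-\pi(y)$.*

1. *For every $y>0$,*
$$u'(c(y))=\varrho f'(\pi(y))\,\mathbb E\big[\varepsilon\,u'\big(c(f(\pi(y))\varepsilon)\big)\big].$$
2. *The closure of the range of $\pi$ is the complement of the gaps in $\mathbb R_+$. Inequality (a) holds for every $k\le y$ outside the costly gaps, and $\pi$ is optimal for $f$ if and only if no gap is costly.*
3. *If $f$ is concave, then $\pi=\pi^*$ and there are no gaps.*

Without concavity, costly gaps do occur.

**Proposition 3.3** *A self-confirming policy with exactly one costly gap exists*

1. *for any given $u$, $\varrho$, $g$ and $h$, if $f$ is suitably chosen;*
2. *for any given $g$ and any nonconcave $f\in C^2(0,\infty)$ allowed by Assumption 2.3, if $u$ and $\varrho$ are suitably chosen.*

## 4 Dynamics

Fix $y_0>0$ and an optimal plan. The *empirical distributions* are the measures $T^{-1}\sum_{t<T}\delta_{(y_t,k_t)}$, and their convergence is weak convergence.

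**Definition 4.1** *The economy survives if the laws of $y_t$ are tight in $(0,\infty)$ and, almost surely, so are the empirical distributions of income. It collapses if $\limsup_t t^{-1}\ln y_t<0$ almost surely.*

**Proposition 4.1** *The following hold for every prior allowed by Assumption 2.3.*

1. *If $A=\infty$, the economy survives.*
2. *Let $A<\infty$, and suppose that for some $\gamma\in(0,1)$ we have $u'(ac)/u'(c)\to a^{-\gamma}$ as $c\to0$, for all $a>0$. Put*
$$\lambda:=\mathbb E\ln(A\varepsilon),\qquad s:=\big(\varrho\,\mathbb E(A\varepsilon)^{1-\gamma}\big)^{1/\gamma}.$$
*The economy survives if $\lambda+\ln\min\{s,1\}>0$, and collapses if this number is negative.*

In Part 2, if $\lambda>0$, the critical discount factor is

$$\hat\varrho=\frac{e^{-\gamma\lambda}}{\mathbb E(A\varepsilon)^{1-\gamma}} .$$

The prior $\delta^*$ is allowed, so this is also the threshold for an informed planner, whose existence is the subject of Proposition 4.2 of NRS.

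For known technologies, marginal utility was used as a Lyapunov function by Nishimura and Stachurski (2005); see also Kamihigashi (2007). The number $s$ is the saving rate of Levhari and Srinivasan (1969). Estimating the policy near zero to obtain a conservation condition that depends on risk aversion is an idea of Mitra and Roy (2023). Our contribution is that learning leaves the threshold unchanged.

**Definition 4.2** *A steady state of a policy $\pi$, positive on $(0,\infty)$, is a probability $\psi$ on $(0,\infty)$ that is invariant for $y\mapsto f(\pi(y))\varepsilon$. We identify it with the joint law of $(y,\pi(y))$, where $y\sim\psi$.*

All transition probabilities of this chain are equivalent to Lebesgue measure. By Doob's Theorem (see Kulik and Scheutzow, 2015), a steady state is therefore unique if it exists, and attracts every initial income in total variation.

**Proposition 4.2** *Almost surely, the empirical distributions are tight in $\mathbb R_+^2$, and each limit point is a mixture of the point mass at the origin and steady states of self-confirming policies.*

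*If the economy survives and $\mu_t\to\mu_\infty$ almost surely, then almost surely $\mu_\infty$ is confirmed and the empirical distributions converge to the steady state of $\pi_{\mu_\infty}$.*

**Remark.** By martingale convergence, beliefs converge for $\mu_0$-almost every value of $\theta^*$, and in particular when $\theta^*$ is an atom of the prior. The next result has no such exceptional set.

**Proposition 4.3** *Suppose that the economy survives. Suppose also that $f$ is concave, or that every $\theta\in\Theta$ is real analytic on $(0,\infty)$. Then $\pi^*$ has a steady state $\psi^*$, and*

1. *almost surely, $\mu_t\to\delta^*$ and the empirical distributions converge to $\psi^*$;*
2. *the law of $y_t$ converges to $\psi^*$ in total variation.*

We now give a converse to Proposition 4.2.

**Proposition 4.4** *Let $\pi$ be self-confirming, with a finite and nonzero number of costly gaps. There is an admissible technology $\tilde f$, with $\tilde f'>0$ and equal to $f$ outside those gaps, and there are $\underline p,\bar p\in(0,1)$, with the following properties. Let the prior put probability $p\in(0,1)$ on $f$ and $1-p$ on $\tilde f$.*

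1. *If $p\le\underline p$, then almost surely $k_t=\pi(y_t)$ for all $t\ge1$.*
2. *If the economy survives, then almost surely the empirical distributions converge either to the steady state of $\pi$ or to that of $\pi^*$. The first outcome has positive probability for every $p$. The second has positive probability whenever $p>\bar p$.*

The two outcomes differ, because distinct right continuous policies differ on a set of positive measure. Thus a patient planner who is almost certain of the truth can still be trapped by bad luck. Together, these results give our main conclusion.

**Corollary 4.1** *Fix $g$, $h$ and $f$, with $A=\infty$ and $f\in C^2(0,\infty)$. The following are equivalent.*

1. *The function $f$ is concave.*
2. *For all admissible $u$, $\varrho$, $\Theta$ and $\mu_0$, every $y_0>0$ and every optimal plan, the empirical distributions converge almost surely to the steady state of $\pi^*$.*
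3. *For all such choices, the empirical distributions converge almost surely to a nonrandom limit.*

PROOF. Propositions 4.1 and 4.3 show that 1 implies 2, and 2 clearly implies 3. If 1 fails, then Propositions 3.3, 4.1 and 4.4 show that 3 fails. ∎

## 5 Proofs

We repeatedly use the bound $\|g(\cdot-a)-g(\cdot-b)\|_1\le\|g'\|_1|a-b|$. We also write

$$\omega(x):=\sup_{|a|\le2B}|\ln g(x+a)-\ln g(x)|,\qquad V_\theta(y):=V(y,\delta_\theta).$$

### 5.1 The Euler equation under learning

PROOF. [Proof of Lemma 3.1] Use (2) to define $V(y,m)$ for every finite measure $m$ on $\Theta$. Since $0\le J(y,\sigma,\theta)\le V_\theta(y)\le M$,

$$|V(y,m)-V(y,m')|\le\int V_\theta(y)\,|m-m'|(d\theta). \tag{6}$$

Fix $\mu$. We separate the two roles of investment by setting

$$\mathcal W(k,l):=\varrho\int V\big(h(k)e^z,\;g(z-\theta(l))\mu(d\theta)\big)\,dz .$$

Then $W(k,\mu)=\mathcal W(k,k)$, and (6) gives

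$$|\mathcal W(k,l)-\mathcal W(k,l')|\le C_0|l-l'|. \tag{7}$$

Let $0<k'<k$ and $d:=\ln(h(k)/h(k'))$. Concavity of $h$ gives $d\le\ln(k/k')$. After a shift of $z$, the expression for $\mathcal W(k',l)$ is that for $\mathcal W(k,l)$ with $g$ replaced by $g(\cdot+d)$. Apply (6), the bound $|g(x+d)-g(x)|\le\int_0^d|g'(x+r)|dr$, and monotonicity of $V_\theta$. This yields

$$0\le\mathcal W(k,l)-\mathcal W(k',l)\le Q(k,\mu)\ln\frac{k}{k'}, \tag{8}$$

where

$$Q(k,\mu):=\iint V_\theta(h(k)e^{B+x})\,|g'(x)|\,dx\,\mu(d\theta)\le C_1 .$$

Thus $W(\cdot,\mu)$ is locally Lipschitz on $(0,\infty)$. As $u'(0+)=\infty$, the choice $k=y$ is not optimal. Neither is $k=0$, because $W(0,\mu)=0$ and

$$W(k,\mu)/k\ge\varrho\,\mathbb Eu(e^{-B}h(k)\varepsilon)/k\to\infty\quad\text{as }k\to0.$$

Suppose that $k\in\Sigma(y,\mu)$ exceeds $k'\in\Sigma(y',\mu)$, where $y<y'$. Adding the two optimality inequalities gives $u(y'-k')-u(y'-k)\ge u(y-k')-u(y-k)$, which contradicts strict concavity.

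Finally, compare $k\in\Sigma(y,\mu)$ with slightly smaller investments. By (7) and (8), $u'(y-k)\le C_0+Q(k,\mu)/k$. Use this bound when $k\ge y/2$, and use $u'(y-k)\le u'(y/2)\le2u(y)/y$ otherwise. In either case

$$y\,u'(y-k)\le2u(y)+C_0y+2Q(y,\mu), \tag{9}$$

which implies the last claim. ∎

PROOF. [Proof of Proposition 3.1] If $c$ is optimal consumption at $(x,\nu)$, then keeping investment fixed shows that

$$V(x+d,\nu)-V(x,\nu)\ge u(c+d)-u(c),\qquad d\ge-c. \tag{10}$$

So the lower right derivative of $V(\cdot,\nu)$ at $x$ is at least $u'(c)$, and the upper left derivative is at most $u'(c)$. By continuity and Lemma 3.1,

$$0\le V(x,\nu)-V(x',\nu)\le C(1+1/x')(x-x'),\qquad0<x'<x. \tag{11}$$

Now consider

$$\frac{\mathcal W(k',k)-\mathcal W(k,k)}{k'-k}=\varrho\int\frac{V(h(k')e^z,\mu^{k,z})-V(h(k)e^z,\mu^{k,z})}{k'-k}\,q(z|k,\mu)\,dz .$$

By Fatou's Lemma its lower limit as $k'\downarrow k$ is at least $\varrho h'(k)I$. As $k'\uparrow k$, the quotients in the integral are bounded by a multiple of $1+e^z$, by (11). Hence the upper limit is at most $\varrho h'(k)I$.

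By (7), the difference quotient of $W(\cdot,\mu)$ is within $C_0$ of the displayed one. Comparing the interior optimum $k$ with $k'$ on either side gives (4). ∎

### 5.2 Self-confirming policies

We drop the subscript $\pi$ from $v$, $w$ and $F$.

PROOF. [Proof of Lemma 3.2] Let $\pi:=\pi_\nu$. The function $k\mapsto\int|\theta(k)-\theta^*(k)|\,\nu(d\theta)$ is continuous, and vanishes at $\pi(y)$ for almost every $y$. By right continuity it vanishes on the whole range of $\pi$. So every $\theta$ in the support of $\nu$ equals $\theta^*$ there.

Consequently, investment in this range leaves beliefs unchanged, and (3) becomes

$$V(y,\nu)=u(y-\pi(y))+\varrho\,\mathbb EV(f(\pi(y))\varepsilon,\nu).$$

Hence $V(\cdot,\nu)=v$, and $W(\cdot,\nu)=F$ on the range. This proves (a).

The policy $\pi$ has payoff $v$ under every $\theta$ in the support of $\nu$. Investing an arbitrary $k$ and then reverting to $\pi$ shows that

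$$W(k,\nu)\ge\underline W(k):=\varrho\int w(f_\theta(k))\,\nu(d\theta),$$

with equality on the range. The derivatives $f_\theta'$ are locally bounded on $(0,\infty)$, uniformly in $\theta$, so $\underline W$ can be differentiated under the integral. As in Benveniste and Scheinkman (1979), this smooth minorant yields a first order condition:

$$u'(y-\pi(y))=\underline W'(\pi(y)).$$

Since $u'$ is injective, $\pi(y)$ determines $y$. Therefore $\pi$ is strictly increasing.

By right continuity, each $\pi(y)$ is then a limit of other points of the range. It follows that $f_\theta'(\pi(y))=f'(\pi(y))$ for every $\theta$ in the support. Thus $\underline W'(\pi(y))=F'(\pi(y))$, which proves (b). ∎

PROOF. [Proof of Proposition 3.2] (Part 1) By (b) and (5), $u'(c(y))\le C_1(B+1/\pi(y))$. Treating the case $\pi(y)<y/2$ separately, as for (9), we get $u'(c(y))\le C(1+1/y)$. In particular $c$ is locally bounded away from zero.

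By (a), $v$ satisfies the analogue of (10). Hence $v$ is locally Lipschitz on $(0,\infty)$, with $v'=u'\circ c$ almost everywhere. Dominated convergence gives

$$w'(x)=\mathbb E[\varepsilon\,u'(c(x\varepsilon))]>0 .$$

Together with (b), this proves Part 1.

(Part 2) Since $F'$ is positive and continuous while $u'(\infty)=0$, condition (b) forces $\pi(y)\to\infty$ as $y\to\infty$. This proves the claim about the range. Inequality (a) extends to the left endpoints of gaps by continuity.

Define $H:=F$ outside the gaps. On the gap $(a,b)$ created by a jump at $\bar y$, define

$$H(k):=v(\bar y)-u(\bar y-k).$$

By continuity of $v$ and by (b), this expression has the same value and derivative as $F$ at $a$ and at $b$.

The function $k\mapsto u(y-k)-u(\bar y-k)$ is nondecreasing when $y\ge\bar y$, and nonincreasing when $y\le\bar y$. For $k$ in the gap, compare with $b$ in the first case and with $a$ in the second. Using (a), we obtain

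$$u(y-k)+H(k)\le v(y),\qquad0\le k\le y. \tag{12}$$

Outside the costly gaps $F\le H$, so (a) holds there. If no gap is costly, then $v$ solves the Bellman equation for $f$, and $\pi$ is optimal. A costly gap gives a profitable one-period deviation.

(Part 3) Let $(y_t,k_t,c_t)$ be generated by $\pi$, and $(\tilde y_t,\tilde k_t,\tilde c_t)$ by any plan with the same initial income. Put $m_t:=u'(c_t)$. Concavity of $f$, (b) and (5) give

$$m_tk_t\le m_tf(k_t)/f'(k_t)\le C_1.$$

Since $m_tc_t\le\sup u$, the product $m_ty_t$ is bounded. By Part 1 and concavity,

$$\varrho\,\mathbb E_t[m_{t+1}(\tilde y_{t+1}-y_{t+1})]=m_t\frac{f(\tilde k_t)-f(k_t)}{f'(k_t)}\le m_t(\tilde k_t-k_t).$$

By induction each $m_t\tilde y_t$ is integrable. Summing the inequalities $u(\tilde c_t)-u(c_t)\le m_t(\tilde c_t-c_t)$ now gives

$$\mathbb E\sum_{t\le T}\varrho^t[u(\tilde c_t)-u(c_t)]\le\varrho^T\,\mathbb E[m_T(k_T-\tilde k_T)]\le\varrho^TC_1\to0.$$

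So $\pi$ is optimal. For concave $f$ the informed value function is concave, and the maximand in its Bellman equation is strictly concave. The optimal policy is therefore unique and continuous. ∎

The proof of Proposition 3.3 is in the appendix.

### 5.3 Long run beliefs

Let $\Gamma_T$ be the empirical distribution of $X_t:=(y_t,k_t,\mu_t)$ over $t<T$. The next proof combines the likelihood argument of Berk (1966) with a square root martingale of the kind used by Walker (2004).

**Lemma 5.1** *With probability one, $(\Gamma_T)$ is tight and the following hold. Here $\Gamma$ is any limit point, $(y,k,\nu)\sim\Gamma$, and $\varepsilon$ is an independent shock.*

1. *$\Gamma$-almost surely, $k\in\Sigma(y,\nu)$ and $\nu\{\theta:\theta(k)=\theta^*(k)\}=1$.*
2. *The pairs $(f(k)\varepsilon,\nu)$ and $(y,\nu)$ have the same law.*
3. *Let $G\subset\Theta$ be closed. Suppose that, for every limit point, no member of $G$ equals $\theta^*$ on the support of the law of $k$. Then $\limsup_TT^{-1}\ln\mu_T(G)<0$.*

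PROOF. Since $h(y)/y\to0$, there is a $b$ with $\ln y_{t+1}\le\max\{\ln y_t,b\}+\xi_t$. Also $\mathbb E\xi<0$, by Jensen's inequality. By Lemma A.1, both the laws and the empirical distributions of income are tight in $\mathbb R_+$. Hence $(\Gamma_T)$ is tight.

Apply the strong law for bounded martingale differences to a countable dense set of compactly supported continuous functions. It shows that, almost surely, $\Gamma_{T_n}\to\Gamma$ implies convergence of the empirical distributions of $(X_t,\xi_t)$ to $\Gamma\otimes g$ along $T_n$.

Define

$$\ell_T(\theta):=\frac1T\sum_{t<T}\ln\frac{g(\xi_t+\theta^*(k_t)-\theta(k_t))}{g(\xi_t)},\qquad L_T:=\int e^{T\ell_T}\,d\mu_0 ,$$

so that $d\mu_T=e^{T\ell_T}d\mu_0/L_T$. The summands are jointly continuous in $(\theta,k_t,\xi_t)$, and are bounded in absolute value by $\omega(\xi_t)$. By the strong law, $\omega$ is uniformly integrable under the empirical distributions. Hence $\ell_{T_n}(\theta_n)\to-D_\Gamma(\theta)$ whenever $\theta_n\to\theta$, where

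$$D_\Gamma(\theta):=\iint g(x)\ln\frac{g(x)}{g(x+\theta^*(k)-\theta(k))}\,dx\,d\Gamma .$$

So the convergence is uniform on $\Theta$, and $D_\Gamma$ is continuous. It is nonnegative, and vanishes exactly when $\theta=\theta^*$ on the support of the law of $k$.

Since $\theta^*$ is in the support of $\mu_0$, we obtain

$$T_n^{-1}\ln L_{T_n}\to0,\qquad\limsup_nT_n^{-1}\ln\mu_{T_n}(G)\le-\min_GD_\Gamma .$$

Every subsequence of $(\Gamma_T)$ has a convergent subsequence. This proves Part 3, and also that $\ln L_T=o(T)$.

Next let

$$\alpha(k,\mu):=\int\sqrt{q(z|k,\mu)\,g(z-\theta^*(k))}\,dz ,$$

a continuous function with values in $(0,1]$. Because $L_{t+1}/L_t=q(z_t|k_t,\mu_t)/g(\xi_t)$, the process $\sqrt{L_T}/\prod_{t<T}\alpha(k_t,\mu_t)$ is a positive martingale. It is almost surely bounded, so

$$\sum_{t<T}\big(1-\alpha(k_t,\mu_t)\big)\le-\tfrac12\ln L_T+O(1)=o(T).$$

Thus $\alpha=1$ holds $\Gamma$-almost surely, which means that $q(\cdot|k,\nu)=g(\cdot-\theta^*(k))$. Take Fourier transforms. The characteristic function of $\theta(k)-\theta^*(k)$ under $\nu$ equals one near zero, so this variable vanishes $\nu$-almost surely. With the closed graph of $\Sigma$, this proves Part 1.

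Finally, $(y_{t+1},\mu_{t+1})$ is a continuous function of $(X_t,\xi_t)$, and its empirical distribution has the same limit as that of $(y_t,\mu_t)$. By Part 1, updating leaves $\nu$ unchanged $\Gamma$-almost surely. Part 2 follows. ∎

PROOF. [Proof of Proposition 4.2] Under a limit point $\Gamma$, the events $\{y>0\}$ and $\{k>0\}$ coincide. Restrict $\Gamma$ to this event and condition on $\nu$.

By Lemma 5.1(2), the conditional law $\psi_\nu$ of $y$ is also that of $f(k)\varepsilon$. It is therefore equivalent to Lebesgue measure. Since $\Sigma(\cdot,\nu)$ is single valued outside a countable set, $k=\pi_\nu(y)$ almost surely. So for almost every $\nu$, the law $\psi_\nu$ is the steady state of $\pi_\nu$, and $\nu$ is confirmed by Lemma 5.1(1). Lemma 3.2 gives the first assertion.

If the economy survives, then $\Gamma\{y=0\}=0$. If in addition $\mu_t\to\mu_\infty$, then $\nu=\mu_\infty$ under $\Gamma$. The limit point is then unique. ∎

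PROOF. [Proof of Proposition 4.3] If $f$ is concave, the range of a self-confirming policy is $\mathbb R_+$. In all cases the range has an accumulation point in $(0,\infty)$. Under either hypothesis, then, $\theta^*$ is the only member of $\Theta$ that agrees with $\theta^*$ on such a range.

By Lemma 3.2, the only confirmed belief is $\delta^*$. By the preceding proof, $\psi^*$ exists and is the only limit point of the empirical distributions. The support of its investment marginal contains the range of $\pi^*$. Hence Lemma 5.1(3) gives $\mu_t\to\delta^*$. This proves Part 1.

Let $\psi_t$ be the law of $y_t$, and $\mathbf M$ the Markov operator of $\pi^*$. For $t\ge1$ the laws of $\ln y_t$ are tight, with densities bounded by $\sup g$. Therefore

$$\sup_{t\ge1}\int a_n\,d\psi_t\to0\quad\text{whenever }0\le a_n\le1\text{ and }a_n\to0\text{ almost everywhere.} \tag{13}$$

Write $\|\cdot\|$ for the total variation distance, normalized to be at most one. Put

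$$\Delta(y,k):=\min\big\{1,\ \|g'\|_1\,|\ln f(k)-\ln f(\pi^*(y))|\big\},$$

so that $\|\psi_{t+1}-\mathbf M\psi_t\|\le\mathbb E\Delta(y_t,k_t)$.

Let $a_n(y)$ be the maximum of $\Delta(y,k)$ over all $k\in\Sigma(y,\mu)$ and all $\mu$ within distance $1/n$ of $\delta^*$. The graph of $\Sigma$ is closed, so $a_n(y)\to0$ wherever $\Sigma(y,\delta^*)$ is a singleton. By (13) and Part 1, $\|\psi_{t+1}-\mathbf M\psi_t\|\to0$. For each $n$, then,

$$\limsup_t\|\psi_{t+n}-\psi^*\|\le\sup_{t\ge1}\int\|\mathbf M^n\delta_y-\psi^*\|\,\psi_t(dy).$$

The right side tends to zero as $n\to\infty$, by Doob's Theorem and (13). ∎

### 5.4 Survival and collapse

Tightness at infinity was shown in the proof of Lemma 5.1. Only the origin remains to be considered.

PROOF. [Proof of Proposition 4.1, Part 1] Let $m_t:=u'(c_t)$, and let $I_t$ be the integral in (4) at date $t$, computed with the plan's next-period consumption. Fix $\delta>0$. If $k_t\le\delta$, then (4) gives $I_t\le(m_t+C_0)/(\varrho h'(\delta))$. If $k_t>\delta$, then Lemma 3.1 gives $I_t\le C(e^B+1/h(\delta))$. Since $h'(0+)=\infty$, for each $N$ there is a constant $b$ such that

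$$\ln I_t\le\max\{\ln m_t,b\}-N .$$

The variable

$$Z_t:=\frac{e^{z_t}\,m_{t+1}\,q(z_t|k_t,\mu_t)}{g(\xi_t)\,I_t}$$

satisfies $\mathbb E_tZ_t=1$. Also $q(z_t|k_t,\mu_t)\ge g(\xi_t)e^{-\omega(\xi_t)}$. Hence

$$\ln m_{t+1}\le\max\{\ln m_t,b\}-N+\zeta_t,\qquad\zeta_t:=B-\xi_t+\omega(\xi_t)+\ln Z_t .$$

Conditionally on the history, the probability that $\zeta_t>x$ is at most

$$\mathbf P\{B-\xi+\omega(\xi)>x/2\}+e^{-x/2}.$$

This bound is integrable on $\mathbb R_+$ and does not depend on $N$. The conditional quantile transform, on an enlarged probability space, therefore provides i.i.d. integrable variables $\bar\zeta_t\ge\zeta_t$.

Take $N>\mathbb E\bar\zeta_0$ and apply Lemma A.1 to $\ln m_t$. Since $m_t\ge u'(y_t)$ and $u'(0+)=\infty$, the economy survives. ∎

For the rest of this subsection we assume the hypotheses of Part 2. After rescaling $h$ and shifting $\Theta$, we may take $h'(0+)=1$, so that $A=e^{\theta^*(0)}$. By Karamata's Theorem, $cu'(c)/u(c)\to1-\gamma$ as $c\to0$. Put

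$$\Theta_\eta:=\{\theta\in\Theta:|\theta(0)-\theta^*(0)|\ge\eta\}.$$

By Lemma 5.1(2) and $k\le y$, zero is in the support of the law of $k$ under every limit point. So Lemma 5.1(3) gives, almost surely,

$$\limsup_tt^{-1}\ln\mu_t(\Theta_\eta)<0\qquad\forall\eta>0. \tag{14}$$

Consider sequences $(y_n,\mu_n)$ with $0<y_n\to0$. Call such a sequence *accurate* if $\mu_n(\Theta_\eta)\to0$ for all $\eta>0$. Call it *strongly accurate* if $\mu_n(\Theta_\eta)/u(y_n)\to0$ for all $\eta>0$. The second notion is needed because, near the origin, an improbable but productive technology can dominate expected utility.

**Lemma 5.2** *Let $k_n\in\Sigma(y_n,\mu_n)$.*

1. *Along accurate sequences, $\liminf k_n/y_n\ge\min\{s,1\}$.*
2. *If $s<1$, then $k_n/y_n\to s$ along strongly accurate sequences.*

PROOF. Write $c_n:=y_n-k_n$ and $q_n:=q(\cdot|k_n,\mu_n)$. Let $c_n(z)$ be optimal consumption at the successor state $(h(k_n)e^z,\mu_n^{k_n,z})$.

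For fixed $z$, the density of $\mu^{k,z}$ with respect to $\mu$ is bounded uniformly in $k$ and $\mu$. So the successors of an accurate sequence form an accurate sequence. Moreover $q_n(z)\to g(z-\ln A)$. Dividing (4) by $u'(k_n)$ gives

$$\frac{u'(c_n)}{u'(k_n)}=\varrho h'(k_n)\int e^z\,\frac{u'(c_n(z))}{u'(k_n)}\,q_n(z)\,dz+o(1). \tag{15}$$

If $c_n/y_n\to\kappa\in(0,1]$, the left side tends to $((1-\kappa)/\kappa)^\gamma$.

(Part 1) Let $\bar\kappa$ be the supremum of all limit points of $c_n/y_n$, taken over all accurate sequences and optimal choices. We may suppose that $\bar\kappa>0$. For each $z$ we have $\limsup c_n(z)/k_n\le\bar\kappa e^z$. For every positive limit point $\kappa$, Fatou's Lemma in (15) gives

$$\Big(\frac{1-\kappa}{\kappa}\Big)^\gamma\ge\varrho\int e^z(\bar\kappa e^z)^{-\gamma}g(z-\ln A)\,dz=\Big(\frac s{\bar\kappa}\Big)^\gamma .$$

Letting $\kappa\to\bar\kappa$ gives $1-\bar\kappa\ge s$.

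(Part 2) Take $\eta_0$ from Lemma A.2. That lemma, the bound $u(ay)\le(1+a)u(y)$ and Assumption 2.2 give $Q(y,\mu)\le C[u(y)+\mu(\Theta_{\eta_0})]$. By (9), optimal consumption $c$ at any state satisfies

$$y\,u'(c)\le C\,[\,y+u(y)+\mu(\Theta_{\eta_0})\,]. \tag{16}$$

Along strongly accurate sequences, $\limsup u'(c_n)/u'(y_n)$ is therefore bounded by a common constant. So the infimum $\underline\kappa$ of the limit points of $c_n/y_n$ over such sequences is positive.

Take a strongly accurate sequence with $c_n/y_n\to\kappa$. By Part 1, $1-\kappa\ge s>0$. Its successors are therefore strongly accurate, and $\liminf c_n(z)/k_n\ge\underline\kappa e^z$ for each $z$.

By (16), for large $n$ the integrand in (15) is at most

$$C(1+e^z)\,q_n(z)+C\,\frac{\mu_n^{k_n,z}(\Theta_{\eta_0})\,q_n(z)}{u(k_n)} .$$

The first term converges in $L_1$ by Scheffé's Lemma, since $\int e^zq_n(z)dz\to A$. The second tends to zero pointwise, and its integral is $C\mu_n(\Theta_{\eta_0})/u(k_n)\to0$. The reverse Fatou inequality thus applies, and gives $(1-\kappa)/\kappa\le s/\underline\kappa$. Letting $\kappa\to\underline\kappa$ gives $1-\underline\kappa\le s$. With Part 1, this proves the claim. ∎

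PROOF. [Proof of Proposition 4.1, Part 2] (Survival) Choose $s_1<\min\{s,1\}$ with $\lambda+\ln s_1>0$. There is an $\eta>0$ such that $f(k)\ge As_1y$ whenever $y\le\eta$, $\mu(\Theta_\eta)\le\eta$ and $k\in\Sigma(y,\mu)$. Otherwise, taking $\eta=1/n$ would produce an accurate sequence that violates Lemma 5.2(1).

By (14) and monotonicity, $y_{t+1}\ge As_1\varepsilon_t\min\{y_t,\eta\}$ for all large $t$. Now apply Lemma A.1 to $-\ln y_t$.

(Collapse) Choose $s_1>\min\{s,1\}$ such that $\zeta_t:=\ln(As_1\varepsilon_t)$ has negative mean. There is an $\eta>0$ such that $f(k)\le As_1y$ whenever $y\le\eta$, $\mu(\Theta_\eta)\le\eta u(y)$ and $k\in\Sigma(y,\mu)$. This follows from $k\le y$ if $s\ge1$, and from Lemma 5.2(2) if $s<1$.

By (14) there is a random $r>0$ with $\mu_t(\Theta_\eta)\le\eta u(e^{-rt})$ for all large $t$. Put $x_t:=\ln y_t$. Apply the preceding bound at income $\max\{y_t,e^{-rt}\}$ and use monotonicity. For all large $t$,

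$$x_t\le\ln\eta\quad\Longrightarrow\quad x_{t+1}\le\max\{x_t,-rt\}+\zeta_t. \tag{17}$$

Let $S_n:=\sum_{t<n}\zeta_t$ and $R_t:=\sup_{n\ge t}(S_n-S_t)$. By the strong law, $R_t$ is finite and $R_t=o(t)$. Consider the events $E_t:=\{x_t+R_t\le\ln\eta\}$.

The variables $\xi_t$ and $R_{t+1}$ are independent of each other and of the history, and $\xi_t$ has full support. On $\{y_t\le N\}$, the conditional probability of $E_{t+1}$ is therefore bounded below by a positive constant depending only on $N$. Since $\liminf y_t<\infty$, Lévy's zero–one law shows that $E_t$ occurs infinitely often.

Choose such a $t$, large enough that (17) holds from $t$ onward and $-rj+R_j\le\ln\eta$ for all $j\ge t$. By induction, for $n\ge t$,

$$x_n\le\max\Big\{x_t+S_n-S_t,\ \max_{t\le j\le n}(-rj+S_n-S_j)\Big\}\le\ln\eta .$$

The strong law now gives $\limsup x_n/n\le-\min\{r,|\mathbb E\zeta_0|\}<0$. ∎

### 5.5 Learning traps

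PROOF. [Proof of Proposition 4.4] Let $H$ be as in (12). Choose $\kappa\in(0,1)$ so small that $H_\kappa:=(H-\kappa F)/(1-\kappa)$ has positive derivative on the closure $[a,b]$ of each costly gap. There let $\chi(k):=(k-a)^2(b-k)^2$ and

$$\tilde F:=\tfrac12(F+H_\kappa)-\tfrac12\sqrt{(F-H_\kappa)^2+\delta^2\chi^2}.$$

The derivative of the square root is at most $|F'-H_\kappa'|+\delta|\chi'|$ in absolute value. So for small $\delta>0$ the function $\tilde F$ is $C^1$ with positive derivative. It agrees with $F$ to first order at $a$ and $b$, and $\tilde F<\min\{F,H_\kappa\}$ on $(a,b)$.

Define $\tilde f$ by $\varrho w(\tilde f)=\tilde F$ on the costly gaps, and $\tilde f:=f$ elsewhere. Since $w'>0$ and there are finitely many costly gaps, the pair $\{f,\tilde f\}$ satisfies Assumption 2.3 for some $B$. We identify a belief with the probability $p$ that it assigns to $f$.

For $k$ in a costly gap, put $d:=F(k)-\tilde F(k)\in(0,M]$. Let $g_1$ and $g_0$ be the signal densities under $f$ and $\tilde f$. Since $xw'(x)$ is bounded away from zero on compact subsets of $(0,\infty)$, there is a constant $K$, independent of $k$, with $\|g_1-g_0\|_1\le Kd$.

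Put $N:=M/(1-\varrho)$, choose $\underline p>0$ with $\underline p(1+NK)<\kappa$, and set

$$\bar V(y,p):=v(y)+N(p-\underline p)^+ .$$

Let $\bar W$ be defined from $\bar V$ as in (3).

(Part 1) Take $k$ in a costly gap. The posterior $p'$ and the predictive density $q$ satisfy

$$(p'-\underline p)\,q=(p-\underline p)\,g_1+\underline p(1-p)(g_1-g_0).$$

Hence $\int(p'-\underline p)^+q\,dz\le(p-\underline p)^++\underline pKd$. Also $\tilde F\le H_\kappa$ gives $pF+(1-p)\tilde F\le H+(p-\kappa)d$. Therefore

$$\begin{aligned}\bar W(k,p)&\le H(k)+\varrho N(p-\underline p)^++(p-\kappa+NK\underline p)\,d\\&<H(k)+\varrho N(p-\underline p)^++(p-\underline p)\,d\\&\le H(k)+N(p-\underline p)^+ .\end{aligned}$$

Outside the costly gaps beliefs do not move and $F\le H$, so the final bound holds there too, weakly. By (12), the Bellman operator maps $\bar V$ to a function no larger than $\bar V$. Hence $V\le\bar V$. Following $\pi$ yields $v$ under both technologies, so $V\ge v$.

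Thus $V(\cdot,p)=v$ for $p\le\underline p$. At such beliefs $\pi(y)\in\Sigma(y,p)$, and the strict inequality above shows that no point of a costly gap is optimal. Beliefs therefore never change. For $t\ge1$ income has a density, so almost surely $\Sigma(y_t,p)$ is a singleton. This proves Part 1.

(Part 2) The beliefs $p_t$ converge to some $p_\infty$, which is confirmed by Proposition 4.2. If $p_\infty=1$, the limiting policy is $\pi^*$.

If $p_\infty<1$, then by Lemma 3.2 the limiting policy avoids the costly gaps. By Proposition 3.2(2) its payoff is at most $v$, so $V(\cdot,p_\infty)=v$. Then $\pi$ is a right continuous selection from $\Sigma(\cdot,p_\infty)$, and so equals $\pi_{p_\infty}$.

Under the planner's subjective probability, with expectation $\hat{\mathbb E}$, beliefs are a martingale. They are positive, and by Part 1 they freeze on entering $(0,\underline p]$. So $p_\infty>0$, while $\hat{\mathbb E}p_\infty=p<1$. It follows that

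$$\mathbf P\{p_\infty<1\}=p^{-1}\,\hat{\mathbb E}\big[p_\infty\mathbb 1\{p_\infty<1\}\big]>0 .$$

Finally, $V$ is continuous and $V(\cdot,1)\ne v$. Hence there is a $\bar p<1$ such that $p_\infty<1$ implies $p_\infty\le\bar p$. Under the true probability the odds $(1-p_t)/p_t$ are a martingale. By Fatou's Lemma and Markov's inequality,

$$\mathbf P\{p_\infty<1\}\le\frac{1-p}{p}\cdot\frac{\bar p}{1-\bar p},$$

which is less than one when $p>\bar p$. ∎

## A Appendix

The first lemma is the queueing bound of Loynes (1962).

**Lemma A.1** *Let $(\zeta_t)$ be i.i.d. and integrable with negative mean, and let $b$ be a constant. Let $(x_t)$ be real random variables such that, almost surely, $x_{t+1}\le\max\{x_t,b\}+\zeta_t$ for all large $t$. Then the laws of $x_t^+$ are tight and, almost surely, so are their empirical distributions.*

PROOF. Extend $(\zeta_t)$ to negative times. The sequence $Y_t:=\sup_{n\ge0}\sum_{j=1}^n\zeta_{t-j}$ is finite, stationary and ergodic. If the recursion holds from date $\tau$ onward, iteration gives

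$$(x_t-b)^+\le\max\Big\{(x_\tau-b)^++\sum_{j=\tau}^{t-1}\zeta_j,\ Y_t\Big\}.$$

The first entry tends to $-\infty$, so almost surely $x_t\le b+Y_t$ eventually. The two claims follow from stationarity and the Ergodic Theorem. ∎

**Lemma A.2** *Under the hypotheses of Proposition 4.1(2), let $s<1$. Then there are $\eta_0>0$ and $C$ such that $V_\theta\le Cu$ for all $\theta\notin\Theta_{\eta_0}$.*

PROOF. Choose $\eta_0>0$ and $\beta\in(1-\gamma,1)$ with $\varrho\,\mathbb E(A_1\varepsilon)^\beta<1$, where $A_1:=Ae^{2\eta_0}$. For $\theta\notin\Theta_{\eta_0}$ and $k\le\delta:=\eta_0/B$ we have $f_\theta(k)\le A_1k$.

The function $u$ is increasing, bounded, and regularly varying at zero with index $1-\gamma$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) therefore gives $u(ay)\le C(1+a^\beta)u(y)$ for all $a,y>0$.

Consider any plan from income $y$, and let $\tau$ be the first date at which income exceeds $\delta$. For $t\le\tau$ we have $y_t\le yP_t$, where $P_t:=\prod_{j<t}A_1\varepsilon_j$. The continuation payoff at $\tau$ is at most $M\le Mu(y_\tau)/u(\delta)$. Hence

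$$V_\theta(y)\le C\sum_t\varrho^t\,\mathbb Eu(yP_t)\le Cu(y)\sum_t\varrho^t(1+\mathbb EP_t^\beta),$$

and the last series converges. ∎

PROOF. [Proof of Proposition 3.3] Both parts use one observation. Let $\pi$ be the informed optimal policy for a technology $\tilde f$, and let $f$ differ from $\tilde f$ only on a compact subset of one gap of $\pi$. Then $\pi$ has the same payoff $v$ under $f$, and remains self-confirming. Only that gap can be costly, and it is costly if $\pi$ is not optimal for $f$.

(Part 1) Let $\tilde f:=he^{\tilde\theta}$, where $\tilde\theta$ is $C^1$ and nondecreasing, equal to zero on $[0,1]$ and to one on $[1+\delta,\infty)$. Suppose that $k=1$ is optimal at some income $y$. The first order condition and (5) give $u'(y-1)\le C_1$. So $y-1$ is bounded below by a positive number independent of $\delta$.

For small $\delta$ it is thus feasible to invest $1+\delta$ instead. The current loss is at most $u(\delta)$. Since $v-u$ is nondecreasing, the future gain is at least

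$$\varrho\,\mathbb E[u(e\,h(1)\varepsilon)-u(h(1)\varepsilon)]>0.$$

This is a contradiction for small $\delta$. Hence $1$ lies in a gap $(a,b)$, created by a jump at some $\bar y$.

Fix $k_0\in(a,b)$. Modify $\tilde f$ on a compact subset of $(a,b)$, keeping the derivative positive and continuous, so that the new technology has $f(k_0)$ close to $f(b)$. If it is close enough, then

$$u(\bar y-k_0)+F(k_0)>u(\bar y-b)+F(b)=v(\bar y).$$

(Part 2) The function $f$ is strictly convex on some $[a,b]\subset(0,\infty)$. Fix $a<a'<k_0<b'<b$. Fix also a $C^1$ function $\chi$ with values in $[0,1]$ and compact support in $(a',b')$, equal to one near $k_0$. For $\eta>0$ put $\tilde f:=f-2\eta\chi$.

Let $\Phi$ equal $f(a)$ on $[0,a]$, interpolate linearly the points $(a,f(a))$, $(k_0,f(k_0)-\eta)$ and $(b,f(b))$, and have slope $S$ beyond $b$. For small $\eta$ and large $S$, we have $\tilde f'>0$, and $\Phi$ is convex and nondecreasing. By strict convexity of $f$ on $[a,b]$, we also have

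$$\tilde f\le\Phi\ \text{ on }\mathbb R_+,\qquad\tilde f=\Phi\ \text{ at }a\text{ and }b,\qquad\tilde f\le\Phi-\eta\ \text{ on }[a',b']. \tag{A.1}$$

Choose $L$ with $\mathbb E\min\{x\varepsilon,L\}\ge x-\eta/10$ for all $x\le f(b)$. For $\varrho<\min\{1,1/S\}$ put $\bar y:=L+b+1$, $D:=L+\varrho\Phi(b+1)$ and

$$u_0(c):=\begin{cases}c,&c\le L,\\ D-\varrho\,\Phi((\bar y-c)^+),&c\ge L.\end{cases}$$

This function is bounded, concave and nondecreasing. It satisfies $u_0(\bar y-k)\le D-\varrho\Phi(k)$ on $[0,\bar y]$, with equality for $k\le b+1$. Round its corners and add a small multiple of $\sqrt c/(1+\sqrt c)$. This gives a $u$ satisfying Assumption 2.1, with $|u-u_0|\le\varrho\eta/10$.

Let $\pi$ be the informed optimal policy for $\tilde f$. Since $u\le v\le u+\varrho M$, its payoff $v$ converges uniformly to $\min\{\cdot,L\}$ as $\varrho\to0$. Fix $\varrho$ so small that the error is at most $\eta/10$. Then

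$$G(k,x):=\frac{u(\bar y-k)+\varrho w(x)-D}{\varrho}$$

satisfies $G(k,x)\le x-\Phi(k)+\eta/5$ for all $k\le\bar y$ and all $x$. It also satisfies $G(k,x)\ge x-\Phi(k)-3\eta/10$ for $k\le b$ and $x\le f(b)$.

By (A.1), at income $\bar y$ and under $\tilde f$, both $a$ and $b$ are strictly better than every $k\in[a',b']$. By concavity of $u$, the point $a$ remains better at lower incomes, and $b$ remains better at higher incomes. So $(a',b')$ lies in a gap of $\pi$.

Finally, (A.1) gives $(v(\bar y)-D)/\varrho\le\eta/5$, whereas $G(k_0,f(k_0))\ge7\eta/10$. Hence $\pi$ is not optimal for $f$. ∎
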